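# Composed Optimal Matchings: Brownian Limit and Sharp Memory Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Correspondence across independent snapshots is often built by composing optimal transport plans between adjacent periods. Composition preserves every marginal, but this does not say how long the correspondence survives sampling noise. We answer that question for the basic null model. Each period consists of $n$ fresh uniform points on a flat torus of dimension $d\ge2$, and adjacent periods are matched optimally for the quadratic cost. On a time scale of exact order $n^{2/d}$, the trajectories converge to independent Brownian motions and the composed plan converges to the heat kernel. Composition over $T$ periods is therefore consistent if and only if $T=o(n^{2/d})$. In the plane, the Ajtai–Komlós–Tusnády logarithm does not accumulate: the mean squared displacement has order $(T+\log n)/n$. The proof represents composition as a reversible walk that jumps to a uniform point of a convex polytope.

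## 1 Introduction

A population observed through independent snapshots has no observed trajectories. A standard remedy is to couple adjacent snapshots by optimal transport and compose the couplings. Ezoe and Hisano [1] build their Coupled Usage–Sense Processes (CUSP) in this way, and prove parametric recovery for fixed numbers of periods and Gaussian components. Single-cell trajectory inference uses the same device [2]. Interpreting such a process requires knowing what it reports when nothing changes.

Prior work describes a single random matching in detail. Its mean squared displacement has order $(\log n)/n$ in the plane [3, 4] and $n^{-2/d}$ for $d\ge3$ [5]. A linearized description was proposed in [6] and justified down to the microscopic scale, for transport between a sample and Lebesgue measure, in [7, 8]. Recent papers obtain finer asymptotics and fluctuations of the cost [9, 10]. Separately, Abdelgalil and Georgiou show that designed sequences of optimal transports can exchange particles and realize diffeomorphisms [11, 12]. To our knowledge, no scaling limit or sharp consistency threshold is known for compositions of random matchings.

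One-step estimates do not determine the answer, because consecutive matchings share a sample. On the line they preserve ranks, so errors never accumulate. In the plane, adding their variances suggests a horizon of $n/\log n$ periods, which turns out to be wrong.

**We identify the scaling limit and its time scale in every dimension $d\ge2$.** There are three contributions. (i) Trajectories become independent Brownian motions, although no noise or regularization is added to the matchings. (ii) Correspondence is lost at exactly the order $n^{2/d}$. (iii) The expected displacement operator is determined up to constants for every number of periods.

## 2 The composed matching process

### 2.1 Samples in each period

Fix $d\ge2$, and put $L=n^{1/d}$ and $\mathbb T=\mathbb R^d/L\mathbb Z^d$. Dividing lengths by $L$ gives the unit torus. Let $P_0,P_1,\dots$ be independent samples of $n$ independent uniform points of $\mathbb T$. Samples are unlabeled, and we identify them with their periodic lifts to $\mathbb R^d$. All periods have the same distribution, so the population correspondence is the identity.

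Label $P_0$ at random and lift it to $[0,L)^d$, obtaining $X(0)=(x_1(0),\dots,x_n(0))$. Match $X(t)$ to $P_{t+1}$ so as to minimize the total squared torus distance. Let $x_i(t+1)$ be the nearest lift of the partner of $x_i(t)$. These choices are almost surely unique. This is the Markov composition of [1] on the torus, with each usage forming its own component.

### 2.2 Markov composition as a walk on convex cells

Let $\Gamma$ be the group acting on $(\mathbb R^d)^n$ by permuting the points and translating each by an element of $L\mathbb Z^d$. Define the convex polytope
$$V(X)=\{Y:\ |Y-X|\le|Y-gX|\text{ for all }g\in\Gamma\}.$$

**Proposition 2.1 (Convex cell representation).** *Given the past, $X(t+1)$ is uniform on $V(X(t))$, which has volume $L^{dn}/n!$. Modulo $L$, the chain is reversible for the uniform law on $\mathbb T^n$.*

We write $K$ for its transition operator, $(X,Y)=(X(0),X(1))$, $(P,P')=(P_0,P_1)$, and
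$$\xi_i=y_i-x_i,\qquad \mathcal E(f)=\mathbb E|f(Y)-f(X)|^2.$$
An *environment function* is a function of $P-x_1$. Random variables are *tame* if each of their moments is bounded uniformly in $n$. Throughout, $n$ is large, and constants depend only on $d$ and the moment considered.

## 3 Quantifying the loss of correspondence

### 3.1 Brownian limit and memory horizon

**Theorem 3.1 (Brownian limit).** *There are constants $0<c<C<\infty$ and numbers $D_n\in[c,C]$ such that, for every fixed $k$, the processes*
$$s\longmapsto L^{-1}x_i\big(\lfloor sn^{2/d}/D_n\rfloor\big),\qquad i=1,\dots,k,$$
*converge jointly in law, locally uniformly in $s$, to independent standard Brownian motions with uniform starting points in $[0,1]^d$.*

On the unit torus, the composed plan is $\pi_{n,T}=\frac1n\sum_i\delta_{(x_i(0)/L,\,x_i(T)/L)}$.

**Corollary 3.2 (Sharp memory horizon).** *If $D_nT/n^{2/d}\to s\in[0,\infty]$, then $\pi_{n,T}$ converges weakly in probability to $dx\,p_s(x,dy)$, where $p_s$ is the Brownian transition kernel. This is the identity coupling for $s=0$ and the product coupling for $s=\infty$. In particular, $\pi_{n,T}$ is consistent if and only if $T=o(n^{2/d})$.*

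### 3.2 Displacement operators

The expected displacement operator along the lifted trajectories is
$$\mathbf M_n(T)=L^{-2}\,\mathbb E\big[(x_1(T)-x_1(0))(x_1(T)-x_1(0))^\top\big].$$

**Theorem 3.3 (Displacement under no change).** *The operator $\mathbf M_n(T)$ is a multiple of the identity. Uniformly in $T\ge1$,*
$$\operatorname{tr}\mathbf M_n(T)\asymp\begin{cases}(T+\log n)/n,&d=2,\\ Tn^{-2/d},&d\ge3.\end{cases}$$

### 3.3 Straightening, exchange, and relaxation

Three estimates drive the proofs. The first removes the part of the displacement that cancels between consecutive periods. It is a two-sample counterpart of [7, 8], proved here by different methods.

**Proposition 3.4 (Straightening).** *There is a smooth odd periodic vector field $a$, zero for $d\ge3$ and satisfying $|a(x)|\lesssim(1+\operatorname{dist}(x,L\mathbb Z^2))^{-1}$ for $d=2$, with the following properties. For finite $Q\subset\mathbb T$, put*
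$$A_Q(x)=\sum_{q\in Q}a(x-q),\qquad Z_Q(x)=x+A_Q(x),$$
$$\beta_Q(x)=\sup_{x'}\Big(|A_Q(x')-A_Q(x)|-\tfrac12|x'-x|\Big).$$

*(a) The increment $Z_{P'}(y_1)-Z_P(x_1)$ is tame.*

*(b) For a uniform sample $Q$ of $n$ or $n-1$ points, $\beta_Q(0)$ and $A_Q(0)/\log n$ are tame.*

The second estimate shows that the walk can exchange neighbors. If $w\in P$ is a lift of $x_j$ with $j\ne1$, let $X^w$ be obtained by moving $x_1$ to $w$ and $x_j$ to $x_1$. Set $X^{x_1}=X$.

**Proposition 3.5 (Exchange inequality).** *Let $f(X)=e\cdot x_1+f_0(X)$, with $e\in\mathbb R^d$ and $f_0\in L^2(\mathbb T^n)$. For $2\le R\le L/10$,*
$$\Pr\big(\exists w\in P\cap B(x_1,R):\ |f(X^w)-f(X)|>1/R\big)\lesssim R^{-1}+R^C\mathcal E(f)^{1/2}.$$

**Proposition 3.6 (Relaxation).** *On centered environment functions, the spectrum of $I-K$ is bounded below by $n^{-o(1)}$.*

## 4 Conclusion

Composed optimal matchings turn sampling noise into diffusion. They retain the population correspondence for $o(n^{2/d})$ periods and lose it completely on longer scales. The results concern uniform samples on the torus and do not cover fitted Gaussian mixtures. We determine $D_n$ up to constants but do not prove that it converges. Thus, with time scaled by $n^{2/d}$ alone, every subsequential limit is a nondegenerate Brownian motion.

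## References

[1] H. Ezoe, R. Hisano. Coupled Usage–Sense Processes: Temporal and attributable lexical semantic change. arXiv:2609.30974.

[2] G. Schiebinger et al. Optimal-transport analysis of single-cell gene expression identifies developmental trajectories in reprogramming. *Cell* 176, 2019.

[3] M. Ajtai, J. Komlós, G. Tusnády. On optimal matchings. *Combinatorica* 4, 1984.

[4] L. Ambrosio, F. Stra, D. Trevisan. A PDE approach to a 2-dimensional matching problem. *Probab. Theory Related Fields* 173, 2019.

[5] M. Goldman, D. Trevisan. Convergence of asymptotic costs for random Euclidean matching problems. *Probab. Math. Phys.* 2, 2021.

[6] S. Caracciolo, C. Lucibello, G. Parisi, G. Sicuro. Scaling hypothesis for the Euclidean bipartite matching problem. *Phys. Rev. E* 90, 2014.

[7] M. Goldman, M. Huesmann, F. Otto. Quantitative linearization results for the Monge–Ampère equation. *Comm. Pure Appl. Math.* 74, 2021.

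[8] M. Goldman, M. Huesmann. A fluctuation result for the displacement in the optimal matching problem. *Ann. Probab.* 50, 2022.

[9] V. Armegioiu, M. Goldman, F. Grotto, D. Trevisan. Exact asymptotics for the 2D Euclidean random matching problem. arXiv:2609.08717.

[10] S. Feng, G. Mordant. Fluctuations of the quadratic matching cost on the flat torus: dimensions two, three and four. arXiv:2609.26597.

[11] M. Abdelgalil, T. Georgiou. Sub-Riemannian geometry, mixing, and the holonomy of optimal mass transport. arXiv:2408.14707.

[12] M. Abdelgalil, T. Georgiou. A Ballantine-type factorization of diffeomorphisms. arXiv:2609.06180.

[13] C. Borell. Convex measures on locally convex spaces. *Ark. Mat.* 12, 1974.

[14] G. Lawler, A. Sokal. Bounds on the $L^2$ spectrum for Markov chains and Markov processes. *Trans. Amer. Math. Soc.* 309, 1988.

[15] L. Lovász, M. Simonovits. Random walks in a convex body and an improved volume algorithm. *Random Structures Algorithms* 4, 1993.

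[16] C. Kipnis, S. R. S. Varadhan. Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Comm. Math. Phys.* 104, 1986.

[17] A. De Masi, P. Ferrari, S. Goldstein, W. Wick. An invariance principle for reversible Markov processes. *J. Stat. Phys.* 55, 1989.

## A Appendix guide and basic properties

Appendices B and C prove straightening, and Appendix D proves the exchange inequality. Appendix E proves relaxation and bounds $D_n$. Appendix F decorrelates distinct trajectories, and Appendix G proves the main results.

We use four known facts.

- **Matching cost** [3–5]. We have $\mathbb E|\xi_1|^2\lesssim1$ for $d\ge3$, and $\mathbb E|\xi_1|^2\asymp\log n$ for $d=2$.
- **Borell's lemma** [13]. If a log-concave law gives mass at least $2/3$ to a symmetric convex set $S$, it gives mass at most $2^{-t/2}$ to the complement of $tS$, for $t\ge1$.
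- **Cheeger's inequality** [14]. Suppose a stationary reversible chain leaves each set of measure at most $1/2$ with conditional probability at least $h$. Then its spectral gap is at least $h^2/8$.
- **Calderón–Zygmund estimates.** For periodic $\psi,F$ and $1<p<\infty$, we have $\|D^2\psi\|_p\lesssim\|\Delta\psi\|_p$, and $\Delta\psi=\operatorname{div}F$ implies $\|\nabla\psi\|_p\lesssim\|F\|_p$. By scaling, the constants do not depend on $L$.

*Proof of Proposition 2.1.* A sample is a $\Gamma$-orbit, and the optimal matching selects its representative closest to $X$. Since $\Gamma$ acts by isometries, that representative lies in $V(X)$, which is a fundamental domain. This gives uniformity and the volume. Reversibility follows because $Y\in V(X)$ if and only if $X\in V(Y)$. ∎

In particular, $P'$ is independent of $X$, and $Y\bmod L$ is independent of $P$. Translation invariance and unit density give
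$$\mathbb E\sum_{w\in P'}H(w,P'-w)=\int_{\mathbb R^d}\mathbb E H(w,P-x_1)\,dw.\tag{1}$$

**Lemma A.1 (Smooth potential).** *Almost surely there is a smooth strongly convex $\varphi$ with $\varphi-|x|^2/2$ periodic and $\nabla\varphi(x_i)=y_i$ for all $i$.*

*Proof.* Almost surely $Y$ is interior to $V(X)$, and so is $Y^\epsilon=X+(Y-X)/(1-\epsilon)$ for small $\epsilon>0$. Strict complementary slackness gives numbers $b_j$ such that $|x_i-y_j^\epsilon-Lk|^2-b_j$ is minimized only at $j=i$, $k=0$. The convex function
$$\varphi_0(x)=\tfrac12|x|^2-\tfrac12\min_{j,k}\big(|x-y_j^\epsilon-Lk|^2-b_j\big)$$
thus has gradient $y_i^\epsilon$ near $x_i$. Mollify it at a small scale and take $(1-\epsilon)\varphi_0+\epsilon|x|^2/2$. ∎

Consequently, $(y-y')\cdot(x-x')\ge0$ for all lifted matched pairs $(x,y)$ and $(x',y')$.

## B Straightening in dimensions three and higher

Here Proposition 3.4 says that $\xi_1$ is tame. Let $M_B$ be the largest displacement of a point of $P$ in a ball $B$, and define $M_B'$ using $P'$. Put $\theta(R)=\Pr(M_{B(0,R)}>R)$, which vanishes for $R\ge\sqrt d\,L/2$.

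**Initial decay.** Suppose $x\in P\cap B(0,R)$ moves to $y$ by more than $R$, in the unit direction $e$. For $x'\in P\cap B(x+Re/2,R/4)$ with partner $y'$, monotonicity gives
$$(y'-x')\cdot(x'-x)\ge(y-x')\cdot(x'-x)\ge3R^2/16.$$
Hence $|y'-x'|\ge R/4$. Outside an event of probability $O(R^{-d})$, every ball of radius $R/4$ in $B(0,2R)$ contains at least $cR^d$ points, by Chebyshev's inequality on a grid. Markov's inequality for the number of points in $B(0,2R)$ displaced by at least $R/4$ now gives $\theta(R)\lesssim R^{-2}$.

**Improving the decay.** Call $P$ bad if $\Pr(M_B>s\mid P)>1/3$. This has probability at most $3\Pr(M_B>s)$. Given $X$, the vector $Y-X$ is log-concave, and $M_B$ is a seminorm of it. Borell's lemma therefore applies whenever $P$ is not bad. The same holds for $P'$, and the two samples are independent. Thus
$$\Pr(M_B>ts,\ M_B'>ts)\le9\Pr(M_B>s)^2+2^{1-t/2}.$$

If $M_{B(0,R)}>R$, then for some $S\in\{R,2R,4R,\dots\}$ a matched pair at distance greater than $S$ lies in $B(0,3S)$. Take $t=S^\epsilon$ and $s=S/t$, with $\epsilon=1/(4d+4)$. Covering that ball by $O(t^d)$ balls of radius $s$ yields
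$$\theta(R)\lesssim\sum_S\Big(S^{2d\epsilon}\theta(S^{1-\epsilon})^2+2^{-S^\epsilon/2}\Big).$$
So $\theta(R)\lesssim R^{-\alpha}$ with $\alpha\ge1$ implies $\theta(R)\lesssim R^{-3\alpha/2}$. By iteration, $\theta$ decays faster than every power. Counting points in a unit ball and applying Cauchy–Schwarz gives $\Pr(|\xi_1|>R)\lesssim\theta(R)^{1/2}$. ∎

## C Straightening in the plane

For a random periodic function, write $\|f\|_p^p=\mathbb E L^{-2}\int_{\mathbb T}|f|^p$ and $f^*(z)=\sup_{B(z,1)}|f|$. Let $\mu,\nu$ be the counting measures of $P,P'$.

**The correcting field.** Fix a smooth radial probability density $\eta$ supported in the unit disc, and let $m=\lceil\log_2L\rceil$. For $0\le k<m$, let $\eta_k$ be the periodization of $4^{-k}\eta(2^{-k}\cdot)$, and put $\eta_m=L^{-2}$. Let $g_k$ be a periodic solution of $\Delta g_k=\eta_k-\eta_{k+1}$. Define
$$a=\sum_{k<m}\nabla g_k,\qquad u_k=\sum_ig_k(\cdot-x_i),\qquad\text{so that }A_P=\sum_k\nabla u_k.$$
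By radial symmetry and scaling, $D^jg_k$ is $O(2^{-kj})$ for $j\ge1$ and is supported within distance $O(2^k)$ of $L\mathbb Z^2$. This gives the bound on $a$.

These derivatives have mean zero, so Rosenthal's inequality gives $\|D^ju_k\|_p\lesssim2^{k(1-j)}$. By Sobolev embedding,
$$N_k(x):=\sup_{B(x,2^{k+3})}\big(|\nabla u_k|+2^k|D^2u_k|\big)\quad\text{satisfies}\quad\|N_k^*\|_p\lesssim1.\tag{2}$$
The same holds for $n-1$ points. In particular, $A_Q(0)/\log n$ is tame.

Let $G_j$ be the oscillation of $A_Q$ on $B(0,2^j)$. Use a covering for $k\le j$ and the Hessian bound for $k>j$. For $p\ge8$, this bounds the $L^p$ norm of $G_j$ by $C(j+1)4^{j/p}\lesssim2^{j/2}$. Since $\beta_Q(0)\le G_0+\sum_jG_j\mathbf 1_{G_j\ge2^{j-2}}$, part (b) follows.

**Midpoint coordinates.** We use the classical change of variables of Lewy and Minty. Parametrize the graph of $\nabla\varphi$ by $z=(x+y)/2$, so that
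$$x(z)=z-v(z),\qquad y(z)=z+v(z).$$
By Legendre duality, $v$ is the gradient of a periodic function. Its derivative $(D^2\varphi-I)(D^2\varphi+I)^{-1}$ has norm at most one. Hence $x$ and $y$ are $2$-Lipschitz diffeomorphisms. In the plane their Jacobians satisfy the exact identity
$$J_y-J_x=2\operatorname{div}v.\tag{3}$$
The counting measure $\sigma$ of the midpoints $z_i$ satisfies $x_\#\sigma=\mu$ and $y_\#\sigma=\nu$.

**Step 1: large-scale regularity.** Let $v_b$ be the average of $v$ over discs of radius $b\in[1,L]$. We claim
$$\|Dv_b\|_p\lesssim b^{-1/4}.\tag{4}$$
For $B=B(z,b)$, identity (3) gives
$$2\int_B\operatorname{div}v=\big(\mu(x(B))-|x(B)|\big)-\big(\nu(y(B))-|y(B)|\big).$$
By symmetry and Calderón–Zygmund, it suffices to bound $\delta(z)=b^{-2}\big|\mu(x(B))-|x(B)|\big|$.

Tile the torus by squares of side comparable to $\sqrt b$. Let $N(x')$ be one plus the maximum of $b^{-1/2}\big|\mu(S)-|S|\big|$ over the $O(b)$ squares $S$ meeting $B(x',4b)$. Binomial moment bounds give $\mathbb EN(x')^p\lesssim b$, for deterministic $x'$ and for $x'=x_1$.

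The boundary of $x(B)$ has length at most $4\pi b$, so it meets $O(\sqrt b)$ squares. Therefore $\delta(z)\lesssim b^{-1/2}N(x(z'))$ for every $z'\in B$. Also $\delta(z)\le b^{-2}(\sigma+J_x\,dz)(B)$. Using the first bound $p-1$ times and the second once,
$$\|\delta\|_p^p\lesssim b^{-(p-1)/2}\,\mathbb EL^{-2}\int_{\mathbb T}N^{p-1}\,(d\mu+dx)\lesssim b^{-(p-3)/2}.$$
This proves (4) for $p\ge6$, and hence for all $p$.

**Step 2: changing variables.** Put $s(z)=\sup\{|z'-z|:|x(z')-x(z)|\le4\}$, which is at most $2L+4$. Suppose $s(z)\in[R,2R]$ with $R\ge40$, and take $b=R/10$. Since $|v-v_b|\le b$, the maximizing $z'$ satisfies $|v_b(z')-v_b(z)|\ge|z'-z|/2$.

Thus $|Dv_b|\ge1/2$ somewhere in $B(z,2R)$. As $Dv_b$ is $O(1/b)$-Lipschitz, the average of $|Dv_b|^p$ over $B(z,3R)$ is bounded below. By (4), $\|s\|_p\lesssim1$ for every $p$.

The function $W(x')=|\{z:|x(z)-x'|\le1\}|$ satisfies $\int W^2\lesssim\int s^2$. Moreover, $\int|f\circ x|^p\lesssim\int(f^*)^pW$. Cauchy–Schwarz gives
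$$\|f\circ x\|_p\lesssim\|f^*\|_{2p},\tag{5}$$
and the same holds for $y$.

**Step 3: decomposition by scale.** With $\mu_0=\eta*\mu$,
$$\sigma-J_x=\big(\sigma-(\mu_0\circ x)J_x\big)+\sum_k(\Delta u_k\circ x)J_x.$$

Consider the first term. The probability density $\eta(x(z)-x_i)J_x(z)$ is supported within distance $s_i=\sup\{|z-z_i|:|x(z)-x_i|\le1\}\ge1/2$ of $z_i$. Joining its points to $z_i$ by segments writes this term as $\operatorname{div}F_*$, where, summing over all lifts,
$$|\eta*F_*|(z)\lesssim\sum_is_i\mathbf 1_{|z-z_i|\le s_i+1}.$$
The number of $z_i\in B(z,1)$ with $s_i\ge2^{j-1}$ is at most $\mu(B(x(z),2))\mathbf 1_{s(z)\ge2^{j-1}-1}$. By Step 2, its $L^p$ norm decays faster than every power of $2^j$. Grouping the $s_i$ dyadically and covering by unit discs costs a factor $O(8^j)$. Hence $\|\eta*F_*\|_p\lesssim1$.

For the $k$th term, put $b=2^{k/2}$, $\bar x_k=\mathrm{id}-v_b$, and
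$$\varepsilon_k=\big(|Dv_b|+2^{-k/2}\big)\,N_k\circ x.$$
By (2), (4) and (5), $\|\varepsilon_k\|_p\lesssim2^{-k/8}$. Along $x^\tau=(1-\tau)\bar x_k+\tau x$, the Piola identity gives
$$\partial_\tau\big[(\Delta u_k\circ x^\tau)\det Dx^\tau\big]=\operatorname{div}\big[(\Delta u_k\circ x^\tau)\operatorname{adj}(Dx^\tau)(x-\bar x_k)\big].$$
The field on the right is $O(\varepsilon_k)$, because $|x-\bar x_k|\le2^{k/2}$. Likewise,
$$(\Delta u_k\circ\bar x_k)\det D\bar x_k=\operatorname{div}\big[\operatorname{adj}(D\bar x_k)\,\nabla u_k\circ\bar x_k\big].$$
Both this last field and $\nabla(u_k\circ\bar x_k)$ differ from $\nabla u_k\circ x$ by $O(\varepsilon_k)$. Setting $U=\sum_ku_k\circ\bar x_k$, we obtain
$$\sigma-J_x=\operatorname{div}(\nabla U+F),\qquad\|\eta*F\|_p+\|\nabla U-A_P\circ x\|_p\lesssim1.$$

**Step 4: conclusion.** Define $U',F'$ in the same way for $y$. By (3), the periodic gradient $2v-\nabla U+\nabla U'$ has divergence $\operatorname{div}(F-F')$. Calderón–Zygmund therefore gives $\|\eta*\zeta\|_p\lesssim1$ for
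$$\zeta=2v-A_P\circ x+A_{P'}\circ y.$$
The oscillation of $\zeta$ on $B(z,1)$ is $O\big(1+\sum_k2^{-k}(N_k\circ x+N_k'\circ y)\big)$, where $N_k'$ is defined from $P'$. So $\|\zeta^*\|_p\lesssim1$. Finally, $\zeta(z_1)=Z_{P'}(y_1)-Z_P(x_1)$, and by (5),
$$\mathbb E|\zeta(z_1)|^p\lesssim\big\|(\zeta^*)^p\,\mu(B(x(\cdot),2))\big\|_1\lesssim1.\qquad∎$$

Two consequences hold for all $d\ge2$. First, $\xi_1/\log n$ is tame, so $\max_i|\xi_i|$ has every $L^p$ norm at most $n^{o(1)}$. Second, $\beta_P(x_1)$ is tame because $a$ is bounded, and
$$\tfrac12|x'-x|-\beta_Q(x)\le|Z_Q(x')-Z_Q(x)|\le\tfrac32|x'-x|+\beta_Q(x).\tag{6}$$

## D Proof of the exchange inequality

As for geometric random walks [15], we show that nearby states have overlapping transition laws.

**Lemma D.1 (Overlap).** *Fix $h$ with $|h|\le\delta\le1$, and let $\tilde X$ be $X$ with $x_1$ replaced by $x_1+h$. Put $\kappa=1-|V(X)\cap V(\tilde X)|/|V(X)|$. Then $\Pr(\kappa>1/2)\lesssim\delta^{3/2}$.*

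*Proof.* Let $\tilde Y=gY$ be the representative of $P'$ matched to $\tilde X$. Let $\varrho$ be the distance from $x_1$ to the rest of $P$. The function
$$\Lambda(Y)=|Y-g^{-1}X|^2-|Y-X|^2,$$
with $g$ held fixed, is affine and nonnegative on $V(X)$. If $Y\notin V(\tilde X)$, optimality of $\tilde Y$ gives
$$0\le\Lambda(Y)<2h\cdot(\tilde y_1-y_1).$$
Then $\tilde y_1\ne y_1$, so $(g^{-1}X)_1\ne x_1$ and $|\nabla_{y_1}\Lambda|\ge2\varrho$. Hence $y_1$ lies within distance $\delta|\tilde y_1-y_1|/\varrho$ of the boundary of the convex slice
$$\mathcal C=\{y:(y,y_2,\dots,y_n)\in V(X)\}.$$

This slice depends only on $X$ and the unlabeled set $Q=P'\setminus y_1$, since $Q$ is matched optimally to $x_2,\dots,x_n$. Summing over which point of $P'$ is matched to $x_1$ gives
$$\mathbb E[H(Q,y_1)\mid X]=\mathbb E_Q\int_{\mathcal C}H(Q,y)\,dy,\tag{7}$$
where $Q$ on the right is a uniform sample of $n-1$ points.

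Let $R=\delta^{-1/(4d+4)}$. Let $\mathcal B$ be the event that $|\tilde y_1-y_1|$ or $|Z_{P'}(y_1)-Z_P(x_1)|$ exceeds $R$. Both variables are tame, by (6) and Proposition 3.4 applied to $X$ and $\tilde X$. So $\Pr(\mathcal B)\lesssim\delta^2$.

Off $\mathcal B$, since $a(0)=0$, the point $y_1$ belongs to
$$S=\{y:|Z_Q(y)-Z_P(x_1)|\le R\}.$$
Every $y$ within distance $\sqrt d$ of $S$ satisfies $|y+A_Q(y)-Z_P(x_1)|\le R+C+\beta_Q(y)$. The law of $(A_Q(y),\beta_Q(y))$ does not depend on $y$. Integrating in $y$ shows that $S$ meets $O(R^d)$ unit grid cubes in expectation.

In a unit cube, the inner boundary layer of width $t$ of a convex set has volume $O(t)$. Thus (7) yields
$$\kappa\le\Pr(\mathcal B\mid X)+C\delta R^{d+1}/\varrho=\Pr(\mathcal B\mid X)+C\delta^{3/4}/\varrho.$$
Finally, $\Pr(\varrho\le4C\delta^{3/4})\lesssim\delta^{3d/4}\le\delta^{3/2}$. ∎

The last inequality uses $d\ge2$. An exponent greater than one allows us to chain many small moves.

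*Proof of Proposition 3.5.* Put $m=\lceil R^{4d+9}\rceil$ and $\tau=1/(6mR)$. Call $X$ calm if $\Pr(|f(Y)-f(X)|>\tau\mid X)<1/4$. This fails with probability at most $4\mathcal E(f)/\tau^2$. If two calm states have $\kappa\le1/2$, some common successor has $f$-value within $\tau$ of both. Their values then differ by at most $2\tau$.

Let $w=x_1+u$ be a lift of $x_j$ with $|u|\le R$, and draw $h$ uniformly in $B(0,R)$. Measured from the initial position of $x_1$, move the two points along
$$(0,u)\to(h,u)\to(h,0)\to(u,0),$$
using $m$ equal steps in each stage. If all states are calm and all steps have $\kappa\le1/2$, then $|f(X^w)-f(X)|\le1/R$.

At fraction $s$ of the three stages, the relative position and the velocity are
$$(u-sh,\ h),\qquad((1-s)u-h,\ -u),\qquad(-h-s(u-h),\ u-h).$$
Each pair is a linear image of $(u,h)$ with determinant $\pm1$, and lies in $B(0,2R)^2$. So at each step, the law of the state and velocity is dominated by $2^d$ times that of a uniform state and an independent uniform velocity in $B(0,2R)$, restricted to $\operatorname{dist}(x_1,x_j)\le2R$.

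Summing over $j$ weights each failure event by the number of points within distance $2R$ of $x_1$. For overlap failures in the second stage, first interchange the labels $1$ and $j$. This count has $L^6$ norm $O(R^d)$. By Hölder's inequality and Lemma D.1, the expected number of failing $w$ is at most
$$CmR^d\big((R/m)^{5/4}+mR\,\mathcal E(f)^{1/2}\big)\lesssim R^{-1}+R^C\mathcal E(f)^{1/2}.\qquad∎$$

## E Relaxation and diffusivity

*Proof of Proposition 3.6.* The operator $K$ preserves environment functions. Fix a small $\epsilon>0$ and let $R_0=n^\epsilon$. Let $\mathcal A$ be an environment event of probability $\alpha\le1/2$, and put $q=\Pr(X\in\mathcal A,\,Y\notin\mathcal A)$.

*Small sets.* Call $P$ exceptional if $\Pr(\max_i|\xi_i|>R_0\mid P)>1/8$. This has probability at most $1/8$, and is independent of $\{Y\in\mathcal A\}$. Separate the cases where $|\xi_1|\le R_0$, where $P$ is exceptional, and where neither holds. By (1),
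$$\Pr(X\in\mathcal A,\,Y\in\mathcal A)\le|B(0,R_0)|\alpha^2+\alpha/8+\alpha/8.$$
Hence $q\ge\alpha/2$ whenever $\alpha\le1/(4|B(0,R_0)|)$.

*Large sets.* Given $X$, count the $w\in P'\cap B(x_1,1)$ whose environment is outside $\mathcal A$. This count has mean $(1-\alpha)|B(0,1)|$ and bounded second moment, so it is positive with probability at least $c$.

Take $R=R_0^{d+1}$. If $X\in\mathcal A$ and the count is positive, then $Y\notin\mathcal A$, or $|\xi_1|>R-1$, or the event in Proposition 3.5 occurs at $Y$ for $f=\mathbf 1_{\mathcal A}$. Thus
$$\alpha\lesssim q+R^{-1}+R^Cq^{1/2}.$$
For $\alpha\gtrsim R_0^{-d}$, this gives $q\ge n^{-C'\epsilon}$. Apply Cheeger's inequality and let $\epsilon\to0$. ∎

**The corrector.** We follow the martingale method of [16, 17]. By reversibility, $\mathbb E[\xi_1\mid X]$ is centered. Let $\chi$ be the centered environment function solving
$$(I-K)\chi=\mathbb E[\xi_1\mid X].$$
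Let $g$ be the spectral gap. By Riesz–Thorin interpolation, $((I+K)/2)^t$ has norm at most $2(1-g/2)^{2t/p}$ on centered environment functions in $L^p$, for $p\ge2$. Summing over $t$ gives $\|\chi\|_p\le n^{o(1)}$.

Write $\chi_i$ for $\chi$ seen from $x_i$, and define
$$r_i=\xi_i+\chi_i(Y)-\chi_i(X).$$
Then $\mathbb E[r_i\mid X]=0$, and reversibility gives $\mathbb E[r_i\mid Y\bmod L]=0$. Every $L^p$ norm of $\max_i|r_i|$ is at most $n^{o(1)}$. By the symmetries of the cube, $\mathbb E[r_1r_1^\top]=D_nI$. This defines $D_n$.

**Lemma E.1 (Diffusivity).** *We have $D_n\asymp1$.*

*Proof.* The difference between $Z_{P'}(y_1)-Z_P(x_1)$ and $r_1$ is the increment of an environment function, so it is orthogonal to $r_1$. Proposition 3.4(a) gives $D_n\lesssim1$.

For the lower bound, fix a unit vector $e$ and put $f(P,x_1)=e\cdot(x_1+\chi(X))$, so that $\mathcal E(f)=D_n$. Given $X$, let $H$ count the $w\in P'$ with
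$$|Z_{P'}(w)-Z_P(x_1)|\le1,\qquad|f(P',w)-f(P,x_1)|>\delta_0.$$
Apply (1). For each fixed environment, the first condition confines $w$ to a unit ball, and the second removes a slab of width $2\delta_0$. Hence $\mathbb E[H\mid X]\ge|B(0,1)|/2$ for a small constant $\delta_0$. By (1) and (6),
$$\mathbb E[H^2\mid X]\lesssim\mathbb E\,\#\big(P\cap B(x_1,4+2\beta_P(x_1))\big)\lesssim1.$$
So $\Pr(H>0)\ge c$.

By (6) and Proposition 3.4, every counted $w$ lies within a tame distance of $y_1$. For $R\ge2/\delta_0$, Chebyshev's inequality for $f(Y)-f(X)$ and Proposition 3.5 at $Y$ give
$$1\lesssim\delta_0^{-2}D_n+R^{-1}+R^CD_n^{1/2}.$$
Taking $R$ to be a large constant proves $D_n\gtrsim1$. ∎

## F Decorrelation of distinct trajectories

We first exclude collective motion. For $k\in(2\pi/L)\mathbb Z^d$, put $e_k(x)=e^{\mathrm ik\cdot x}$ and $\hat r_k=\frac1n\sum_ir_ie_k(x_i)$.

**Lemma F.1 (No collective motion).** *Uniformly in $k$, $\|\hat r_k\|_2\le n^{o(1)}(|k|+n^{-1/6})$.*

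*Proof.* Let $w(x)=e\cos(k\cdot x+\theta)$, where $e$ is a unit vector orthogonal to $k$. The flow $X^t=(x_i+tw(x_i))_i$ preserves the uniform law. For fixed $P'$, let $W(X)$ be the optimal total cost, so that $\nabla_iW=-2\xi_i$ almost everywhere. Using the matching of $X$ as a competitor at $X^{\pm t}$ gives
$$2t\Big|\sum_i\xi_i\cdot w(x_i)\Big|\le t^2n+\max_\pm|W(X^{\pm t})-W(X)|.\tag{8}$$

Write the Hoeffding decomposition $W=\sum_IW_I$. Here $W_I$ depends only on the points indexed by $I$ and has mean zero in each of them. The flow preserves these orthogonal subspaces. For $I\ne\emptyset$, Poincaré's inequality gives $\|W_I\|_2\le L|I|^{-1/2}\|\nabla W_I\|_2$. Therefore
$$\|W_I(X^t)-W_I(X)\|_2^2\le\big(2\|W_I\|_2\big)\big(t|I|^{1/2}\|\nabla W_I\|_2\big)\le2tL\|\nabla W_I\|_2^2.$$
The gradients are also orthogonal. Summing over $I$ and averaging over $P'$ gives $\mathbb E|W(X^{\pm t})-W(X)|^2\lesssim tLn\log n$.

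Take $t=n^{-1/6}$ in (8) and use $L\le\sqrt n$. The component of $\frac1n\sum_i\xi_ie_k(x_i)$ orthogonal to $k$ then has $L^2$ norm at most $n^{-1/6+o(1)}$.

For the remaining terms, put
$$G(P)=\frac1n\sum_i\big(\chi_i(X)-\mathrm ik/|k|^2\big)e_k(x_i),$$
omitting $\mathrm ik/|k|^2$ when $k=0$. Taylor expansion of $e_k(y_i)$ shows that $\hat r_k=G(P')-G(P)+E$, with $\|E\|_2\le n^{o(1)}(|k|+n^{-1/6})$. Since $\mathbb E[\hat r_k\mid P]=0$ and the samples are independent, $G(P)-\mathbb EG=\mathbb E[E\mid P]$. Hence $\|\hat r_k\|_2\le3\|E\|_2$. ∎

For real $F\in L^2(\mathbb T^n)$, the spectral theorem gives
$$\mathbb E\Big|\frac1T\sum_{t<T}F(X(t))\Big|^2\lesssim\big\langle F,(I+T(I-K))^{-1}F\big\rangle.\tag{9}$$

**Lemma F.2 (Vanishing cross-variation).** *Let $F(X)$ be an entry of $\mathbb E[r_1r_2^\top\mid X]$. If $T\asymp L^2$, the right side of (9) tends to zero.*

*Proof.* Put $u=(I+T(I-K))^{-1}F$. This is an average of the functions $K^tF$, so $\|u\|_p\le n^{o(1)}$ for every $p$. Also $T\mathcal E(u)\le2\langle u,F\rangle\le n^{o(1)}$. Like $F$, the function $u=u(P,x_1,x_2)$ is translation invariant and symmetric in the other labels.

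*Replacing $u$ by a smooth function.* Let $\ell=n^\gamma$ and $R=\ell^{2d+2}$. Choose $\gamma>0$ so small that $R\le L/10$, $R^d\le n/\ell$, and the bound in Proposition 3.5 for $u$ is $O(1/R)$. Let $\phi$ be a fixed smooth even probability density on the unit ball, rescaled to $B(0,\ell)$. Define
$$\Sigma=\sum_{w,w'}\phi(w-x_1)\phi(w'-x_2)\,u(P',w,w'),$$
summing over points of $P'$ that are distinct modulo $L$.

With probability $1-O(1/\ell)$, all of the following hold:

- $\operatorname{dist}(x_1,x_2)>4R$ and $|\xi_1|,|\xi_2|\le\ell$.
- $|u(Y)-u(X)|\le1/R$.
- Every exchange of label $1$ within distance $R$ changes $u(Y)$ by at most $1/R$.
- The same holds for label $2$ at $Y^w$, for every $w\in P'\cap B(y_1,2\ell)$.

For the last item, transpositions of labels preserve the uniform law. Cauchy–Schwarz therefore bounds the expected number of failing $w$ by $O(\ell^dR^{-1/2})=O(1/\ell)$.

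On this event, every value of $u$ in $\Sigma$ is within $3/R$ of $u(X)$. Each sum $\sum_w\phi(w-x_i)$ equals $1+O(\ell^{-d/2})$ in every $L^p$. Hölder's inequality gives $\|\Sigma-u(X)\|_2\le n^{o(1)}\ell^{-1/4}$.

Now condition on $X$. With $u_0(x)=\mathbb E[u\mid x_1-x_2=x\bmod L]$ and $\bar u=(1-1/n)\,\phi*\phi*u_0$, we have $\mathbb E[\Sigma\mid X]=\bar u(x_1-x_2)$. Hence
$$\langle u,F\rangle=\mathbb E[\bar u(x_1-x_2)F(X)]+o(1).$$

*Fourier expansion.* Average over all pairs of labels. Including the diagonal pairs costs $O(|\bar u(0)|/n)\le n^{-1/2+o(1)}$. Expanding $\bar u$ and applying Cauchy–Schwarz,
$$\langle u,F\rangle\lesssim o(1)+\|u\|_2\Big(\sum_k|\hat\phi(k)|^2\|\hat r_k\|_2^2\Big)^{1/2}\sup_k|\hat\phi(k)|\,\|\hat r_k\|_2.$$
By Parseval, the sum equals $\mathbb EL^{-d}\int_{\mathbb T}|\sum_i\phi(z-x_i)r_i|^2\,dz\le n^{o(1)}$. For $|k|\ge\ell^{-1/2}$ we have $|\hat\phi(k)|\lesssim\ell^{-1/2}$, and for smaller $k$ Lemma F.1 applies. So the supremum is at most a fixed negative power of $n$. ∎

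## G Proofs of the main results

*Proof of Theorem 3.1.* The processes $x_i(t)+\chi_i(X(t))$ are martingales in a common filtration, with increments distributed as $r_i$. Fix $s>0$, put $T=\lfloor sL^2/D_n\rfloor\asymp L^2$, and divide the martingales by $L$.

By (9) and Proposition 3.6, the predictable quadratic variation of each converges in probability to $sI$. By Lemma F.2, the cross-variations tend to zero. The Lindeberg condition holds because $TL^{-4}\mathbb E|r_1|^4\to0$. The martingale functional central limit theorem gives convergence of the increments to independent Brownian motions.

These conditions persist after conditioning the rescaled starting points on any fixed set of positive measure. The limiting increments are therefore independent of the starting points. Finally,
$$\mathbb E\max_{t\le T}|\chi(X(t))|^4\le(T+1)n^{o(1)}=o(L^4),$$
so the correctors are negligible. ∎

*Proof of Corollary 3.2.* For $s<\infty$, Theorem 3.1 for two trajectories gives convergence of the mean and vanishing variance of every continuous linear statistic of $\pi_{n,T}$.

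For $s=\infty$, fix $Lk,Lk'\in2\pi\mathbb Z^d$ with $k'\ne0$, and put $G(X)=e_{k'}(x_1-x_2)$. Then
$$\mathbb E\Big|\frac1n\sum_ie_k(x_i(0))\,e_{k'}(x_i(T))\Big|^2\le\frac1n+\|K^TG\|_2.$$
The last norm is nonincreasing in $T$. At $T_0=\lfloor s_0L^2/D_n\rfloor$, its square is $\langle G,K^{2T_0}G\rangle$, which converges to $e^{-2s_0|Lk'|^2}$. Let $s_0\to\infty$. Modes with $k'=0$ are covered by the law of large numbers. The consistency criterion follows by passing to subsequences and using $D_n\asymp1$. ∎

*Proof of Theorem 3.3.* The symmetries of the cube make $\mathbf M_n(T)$ scalar. The sum of the $T$ martingale increments has conditional mean zero given $X(0)$, and also given $X(T)\bmod L$. Therefore
$$\mathbb E|x_1(T)-x_1(0)|^2=dD_nT+\mathbb E|\chi(X(T))-\chi(X(0))|^2.$$
This is at least $cT$. It is also at least $\mathbb E|\xi_1|^2$, because the trajectories define a matching of the independent samples $P_0$ and $P_T$. These two bounds give the lower estimate.

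For the upper estimate, put $G(X)=\chi(X)-A_P(x_1)$. Proposition 3.4 and Lemma E.1 give $\mathcal E(G)\lesssim1$. Since $1-\lambda^T\le T(1-\lambda)$ on $[-1,1]$, the spectral theorem yields
$$\mathbb E|G(X(T))-G(X(0))|^2\le T\mathcal E(G)\lesssim T.$$
Finally, $\mathbb E|A_P(x_1)|^2\le\int_{\mathbb T}|a|^2$, which is zero for $d\ge3$ and $O(\log n)$ for $d=2$. Dividing by $L^2=n^{2/d}$ completes the proof. ∎
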